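\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}

\title{Two priority algorithms beat one half for bipartite matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pena and Borodin \cite{PB} proved that the $\frac12$ barrier for deterministic one-sided bipartite matching survives two extensions of the online model: letting the algorithm order its input adaptively (the priority model), and running $\frac{\log n}{\log\log n}$ online algorithms in parallel. We show that it does not survive the combination of the two, even at width two. There are two deterministic adaptive priority algorithms, each using its own orderings, whose matchings have mean size at least $0.522\,\OPT-O(1)$ on every bipartite graph. For large graphs with a perfect matching and known vertex names, we show that for every $\epsilon>0$ a constant number of fixed priority algorithms achieve ratio $1-\frac1e-\epsilon$, and a constant number of adaptive priority algorithms achieve ratio $\frac23-\epsilon$. Online algorithms need exponential width for the latter ratio. The guarantees hold for the mean, so they also apply to a single algorithm with a constant number of random bits. Our algorithms obtain a seed from one part of a worst case input and use it on another part. They are information-theoretic constructions and are not claimed to be efficient.
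\end{abstract}

\section{Introduction}

A deterministic online algorithm for bipartite matching can be held to half of the optimum, whereas the randomized Ranking algorithm of Karp, Vazirani and Vazirani \cite{KVV} obtains a $1-\frac1e$ fraction. Pena and Borodin \cite{PB} asked which additional powers could take the place of the random bits, and ruled out two candidates. The power to choose the order of the input does not help: no deterministic adaptive priority algorithm asymptotically beats $\frac12$. A small amount of parallelism does not help either: nor does the best of $\frac{\log n}{\log\log n}$ online algorithms. They left width in the priority setting for future work.

One might expect a common generalization of the two theorems, at least for constant width. We show that there is none. The reason is that algorithms with different orderings do not share a notion of the future. If one algorithm reads $X$ before $Y$ and another reads $Y$ before $X$, then an adversary must make $Y$ hard for the first algorithm's reaction to $X$, and also make $X$ hard for the second algorithm's reaction to $Y$. We design the reactions so that these two demands are never met together.

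The results are listed below. Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:ranking} develops the properties of Ranking that we need, and Section~\ref{sec:width} constructs the priority algorithms. Open problems are collected in Section~\ref{sec:conclusion}.

\subsection{Our results}

\begin{itemize}
\item There are two deterministic adaptive priority algorithms whose matchings have mean size at least $0.522\,\OPT-O(1)$ on every graph (Theorem~\ref{thm:two}). So the priority inapproximation of \cite{PB} cannot be extended to even one random bit or advice bit, if the ordering may depend on that bit.

\item Suppose that each side has $n$ vertices, that their names are known in advance, and that $n$ is large in terms of $\epsilon$. Then two adaptive priority algorithms obtain mean size $\frac{19}{36}\OPT-\epsilon n$ (Theorem~\ref{thm:two}).

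\item Under the same assumptions, $k(\epsilon)$ fixed priority algorithms obtain mean size $(1-\frac1e)\OPT-\epsilon n$, and $k(\epsilon)$ adaptive priority algorithms obtain mean size $\frac23\OPT-\epsilon n$ (Theorem~\ref{thm:const}). The number $k(\epsilon)$ does not depend on $n$, and each adaptive algorithm changes its ordering only once.
\end{itemize}

Both inapproximations of \cite{PB} are proved on graphs with $n$ vertices on each side and a perfect matching. On these graphs the term $\epsilon n$ costs only $\epsilon$ in the ratio. The widths needed for them now compare as follows, for small fixed $\epsilon$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Ratio & Online algorithms & Adaptive priority algorithms\\ \hline
$\frac12+\epsilon$ & more than $\log n/\log\log n$ \cite{PB} & exactly $2$\\
$1-\frac1e-\epsilon$ & more than $\log n/\log\log n$ \cite{PB} & constant (even with fixed priority)\\
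$\frac23-\epsilon$ & $2^{\Omega(n)}$ \cite{Mik} & constant
\end{tabular}
\end{center}

\section{Preliminaries: definitions and algorithmic models}
\label{sec:prelim}

\subsection{The bipartite matching problem}

The input is a bipartite graph $G=(U,V,E)$, and $\OPT(G)$ is the size of a maximum matching. The offline side $V$ is known in advance. There is one \emph{data item} for each online vertex $u\in U$, consisting of its name (a natural number) and its set of neighbours. On receiving the item, an algorithm irrevocably matches $u$ to a free neighbour or rejects it.

By an \emph{$n\times n$ graph} we mean a graph in which the vertices of each side are named $1,\dots,n$. Isolated vertices are allowed. An algorithm for such graphs knows $n$.

\subsection{Priority and width models}

A \emph{fixed priority algorithm} \cite{BNR} orders the universe of all possible data items, and then receives the items of the actual input in that order. An \emph{adaptive priority algorithm} may choose a new ordering before each item, as a function of the items received so far. As in \cite{PB}, orderings may depend on names, and no computational restrictions are imposed.

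\begin{defn}
A \emph{max-of-$k$ priority algorithm} is a list of $k$ deterministic priority algorithms. They run separately on the same input, each with its own orderings, and the largest of the $k$ matchings is returned. Its \emph{mean size} is the average size of the $k$ matchings.
\end{defn}

The $k$ algorithms do not communicate. When $k=2^b$, a bound on the mean size applies both to an algorithm with $b$ advice bits and to an algorithm with $b$ random bits, the bits being available from the start.

An adaptive algorithm can carry out an instruction of the form ``while some unprocessed item has property $P$, take the one with the smallest name''. It lists the items having $P$ first, by name, and follows them with the ordering that it would use if it knew that there were none. If it receives an item without $P$, then the loop has ended and this item is the one that the next instruction asks for.

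\subsection{Greedy matchings in ordered graphs}

Let $\Gamma$ be a bipartite graph whose left and right sides are linearly ordered. We write $\Gr(\Gamma)$ for the matching obtained by giving each left vertex in turn its first free neighbour. Order the edges lexicographically. An edge outside a matching $M$ \emph{blocks} $M$ if it precedes every edge of $M$ that it meets. By induction along the edge order, $\Gr(\Gamma)$ is the unique matching with no blocking edge. Two edges that meet are compared by their other endpoints, so this description is symmetric in the two sides.

We call $M$ \emph{internally stable} if no edge between two $M$-matched vertices blocks it. Part (a) of the next lemma is the familiar alternating path property of Ranking \cite{KVV,BM}.

\begin{lemma}\label{lem:greedy}
\begin{enumerate}
\item[(a)] For every vertex $z$, the symmetric difference of $\Gr(\Gamma)$ and $\Gr(\Gamma-z)$ is empty or is a path starting at $z$. Hence $0\le|\Gr(\Gamma)|-|\Gr(\Gamma-z)|\le1$, and the two sets of unmatched vertices differ in one element. A vertex on the side opposite to $z$ that is matched in $\Gr(\Gamma-z)$ has the same or an earlier mate in $\Gr(\Gamma)$.
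\item[(b)] If $M$ is internally stable, then $|\Gr(\Gamma)|\ge|M|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that an edge of the symmetric difference precedes all the edges of the difference that it meets. Then it contains $z$, since otherwise it would block the matching that omits it. So the difference has at most one component, a path from $z$ along which the edges increase. This gives (a). In (b), $M$ is the greedy matching of the subgraph induced by its own vertices, and by (a) restoring the other vertices cannot reduce the size.
\end{proof}

\subsection{Rounded Ranking}

Fix an integer $L\ge2$ and an $n\times n$ graph $G$. A \emph{seed} is a vector $x\in\{0,\dots,L-1\}^{U\cup V}$, and $x_z$ is the \emph{value} of $z$. Vertices of value $0$ are ignored. Each other online vertex takes a free neighbour of largest value, breaking ties by name. In the \emph{unsorted scheme} the online vertices are processed by name. In the \emph{sorted scheme} they are processed by decreasing value, and by name within a value.

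It is useful to describe all seeds by one ordered graph $G^*$. It has a \emph{copy} $(z,i)$ of each vertex $z$ for each $1\le i<L$, and $(u,i)$ is adjacent to $(v,j)$ whenever $uv\in E$. Copies of offline vertices form the right side and are ordered by decreasing value and then by name. Left copies are ordered in the same way in the sorted scheme, and by name and then value in the unsorted scheme. Each side has fewer than $Ln$ copies.

The copy $(z,i)$ is \emph{present} if $x_z=i$. For a spanning subgraph $H$ of $G^*$, let $H[x]$ be the subgraph induced by the present copies, and put
\[ F_H(x)=|\Gr(H[x])|. \]
Thus $F_{G^*}(x)$ is the size of the matching found by rounded Ranking. Changing one coordinate $x_z$ changes $F_H$ by at most $1$, as Lemma~\ref{lem:greedy}(a) shows on comparing both seeds with the one having $x_z=0$. The \emph{projection} $\bar H$ is the graph on $U\cup V$ in which two vertices are adjacent if some of their copies are adjacent in $H$.

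Unless stated otherwise, $x$ is uniformly random, and $x^z$ denotes $x$ with coordinate $z$ independently resampled. We use two standard inequalities for a real function $f$ of $N$ independent variables \cite{BLM}. The Efron--Stein inequality states that $\mathrm{Var} f\le\frac12\sum_z\E(f(x)-f(x^z))^2$. McDiarmid's inequality states that if changing one variable changes $f$ by at most $c$, then $\Pr[f<\E f-t]\le\exp(-2t^2/(Nc^2))$ for $t>0$.

\section{Related work}
\label{sec:related}

Priority algorithms were introduced by Borodin, Nielsen and Rackoff \cite{BNR}, and were combined with width in the pBT model of Alekhnovich et al \cite{ABBIMP}. Borodin et al \cite{BBLP} and Boyar, Larsen and Pankratov \cite{BLP} added advice, and proved linear lower bounds for ratios close to $1$ under restrictions on the orderings. In the terminology of \cite{BLP}, our algorithms belong to the unrestricted priority function model.

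As far as we know, the best previous upper bounds on the width needed to beat $\frac12$ were those for online algorithms. D\"urr, Konrad and Renault \cite{DKR}, using the de-randomization of B\"ockenhauer et al \cite{BKKK}, reach $1-\frac1e-\epsilon$ with $O(\log n)$ advice bits, that is, with polynomial width. Buchbinder, Naor and Wajc \cite{BNW} reach $0.536$ with $(1+o(1))\log\log n$ random bits, matching the lower bound of \cite{PB} on the number of bits. Mikkelsen \cite{Mik} showed that online algorithms need $\Omega(n)$ advice bits for any constant ratio above $1-\frac1e$. We take from \cite{BNW} the idea that few random bits suffice when each outcome depends on few random variables. Their sample space is nearly independent on all small sets of variables, and its size must grow with $n$. Ours is independent only on most of the sets that matter for the input at hand.

With unlimited random bits a priority algorithm can simulate the random order model, where Ranking has ratio at least $0.696$ by Mahdian and Yan \cite{MY} (see also Karande, Mehta and Tripathi \cite{KMT}). Versions of Ranking with few ranks were analysed in \cite{DKR}, and with few ranks and few arrival stages by Peng and Tang \cite{PT}, whose computer-aided bound is $0.6862$. We make no claim of novelty for the ratios in Lemma~\ref{lem:ratio}. We prove that lemma because we need it with our conventions for ties and ignored vertices. The proof uses the gain sharing method of Devanur, Jain and Kleinberg \cite{DJK} and its two-dimensional form due to Huang et al \cite{HTWZ}.

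Using the input as a source of randomness is a known technique in typically-correct de-randomization; see Goldreich and Wigderson \cite{GW}, and Hoza \cite{Hoza}, who uses one block of the input while the rest is being processed. Borodin, Karavasilis and Zhang \cite{BKZ} extract bits from a random arrival order. Those guarantees are for most inputs or for random orders, while ours are for every input. Our Lemma~\ref{lem:tournament} is in the spirit of hat guessing games \cite{BHKL}. It combines the sampling of seeds used by Newman \cite{Newman} with the tournaments of Erd\H{o}s \cite{Erdos}.

\section{Results on rounded Ranking}
\label{sec:ranking}

We first bound the approximation ratio of rounded Ranking. We then show that its performance on any graph is certified by a subgraph of bounded degree that has a short description. Finally, we show that the performance on such a subgraph is certified by local events.

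\subsection{The approximation ratio}

Throughout the paper, $\rho=1-\frac1e$ for the unsorted scheme and $\rho=\frac23$ for the sorted scheme.

\begin{lemma}\label{lem:ratio}
In both schemes, $\E F_{G^*}\ge\bigl(\rho-\frac{2\ln(L+1)}{L}\bigr)\OPT(G)$.
\end{lemma}

\begin{proof}
We divide each matched edge into two non-negative shares of total $1$, one for each endpoint. It suffices to show that for every $uv\in E$, the expected shares of $u$ and $v$ add up to at least the stated ratio; we can then sum over a maximum matching. Fix $uv$ and the values of all other vertices.

\emph{Unsorted scheme.} An offline endpoint of value $j$ gets the share $e^{-j/L}$. Suppose that $x_u\ne0$. Let $\theta$ be the value of the mate of $u$ when $x_v=0$, with $\theta=0$ if there is no mate. By Lemma~\ref{lem:greedy}(a), $u$ gets at least $1-e^{-\theta/L}$ for every $x_v$. If $x_v>\theta$ then $v$ is matched, either before the turn of $u$ or to $u$. So $v$ gets in expectation at least
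\[ \frac1L\sum_{j=\theta+1}^{L-1}e^{-j/L}\ \ge\ e^{-(\theta+1)/L}-\frac1e\ \ge\ e^{-\theta/L}-\frac1L-\frac1e. \]
Allowing for the event $x_u=0$, the total is at least $1-\frac1e-\frac2L$.

\emph{Sorted scheme.} An endpoint of value $i$ whose mate has value $j$ gets the share $j/(i+j)$. Let $\phi(i)$ be the value of the mate of $u$ when $(x_u,x_v)=(i,0)$, and let $\psi(j)$ be the value of the mate of $v$ when $(x_u,x_v)=(0,j)$. Again these are $0$ if there is no mate. Moving $u$ earlier only enlarges the set of vertices that are free at its turn, so $\phi$ is non-decreasing. By symmetry so is $\psi$.

Let $(x_u,x_v)=(i,j)$. By Lemma~\ref{lem:greedy}(a), $u$ gets at least $\phi(i)/(i+\phi(i)+1)$, and symmetrically for $v$. Moreover, if $j>\phi(i)$ and $i>\psi(j)$, then $u$ is matched to $v$. Indeed, the second inequality says that $v$ is free at the turn of $u$. Up to that turn the run then agrees with the run without $v$, and the first inequality says that $u$ prefers $v$ to its other options.

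Write $i=\lfloor Lp\rfloor$ and $j=\lfloor Lq\rfloor$, with $(p,q)$ uniform in $(0,1)^2$, and define
\[ f(p)=\frac{\phi(i)+1}{L},\quad g(q)=\frac{\psi(j)+1}{L},\quad \alpha(p)=\frac{f(p)}{p+f(p)},\quad \beta(q)=\frac{g(q)}{q+g(q)}. \]
The share of $u$ is at least $\frac{f(p)-1/L}{p+f(p)}\ge\alpha(p)-\frac1{Lp+1}$, and symmetrically for $v$. The two shares add up to $1$ outside the regions $D_1=\{q<f(p)\}$ and $D_2=\{p<g(q)\}$. Since $\int_0^1\frac{dp}{Lp+1}=\frac{\ln(L+1)}L$, it remains to prove that
\[ \Lambda:=\iint_{D_1\cup D_2}\bigl(1-\alpha(p)-\beta(q)\bigr)\,dp\,dq\ \le\ \frac13. \]

Up to a null set, $D_2=\{q>h(p)\}$ for a non-decreasing $h$ with values in $[0,1]$. Replacing $f$ by $\min(f,h)$ preserves $D_1\cup D_2$ and can only decrease $\alpha$. So we may assume that $D_1$ and $D_2$ are disjoint, with $f$ still non-decreasing. Then $\Lambda=\Lambda_1+\Lambda_2$, where
\[ \Lambda_1=\iint_{D_1}(1-\alpha)-\iint_{D_2}\alpha=\int_0^1\alpha(p)\,\bigl(p+h(p)-1\bigr)\,dp \]
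and $\Lambda_2$ is the symmetric expression. Here we used $f(1-\alpha)=p\alpha$. We claim that for each $p$,
\begin{equation}\label{eq:point}
\alpha\,(p+h-1)\ \le\ (1-p)\max(p+h-1,0)+\int_{1-p}^{\max(f,1-p)}(1-q)\,dq.
\end{equation}
Note that $\alpha=(1-p)+\frac{p(p+f-1)}{p+f}$. So (\ref{eq:point}) is clear if $p+h\le1$ or $p+f\le1$. Otherwise, since $p+h-1\le p$, it suffices to check that
\[ \frac{p^2(p+f-1)}{p+f}\ \le\ \frac{(p+f-1)(p+1-f)}{2}. \]
This is equivalent to $p^2+f^2\le p+f$, which is true.

Let $S=\{p+q>1\}$. Integrating (\ref{eq:point}) and its symmetric counterpart gives
\[ \Lambda_1\le\iint_{S\setminus D_2}(1-p)+\iint_{S\cap D_1}(1-q),\qquad
\Lambda_2\le\iint_{S\setminus D_1}(1-q)+\iint_{S\cap D_2}(1-p). \]
Therefore $\Lambda\le\iint_S(2-p-q)=\frac13$.
\end{proof}

\subsection{A certificate of bounded degree}

From now on, $\delta\le\frac1{2L}$ is the reciprocal of a positive integer, and
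\[ B=\delta^{-4},\qquad \Delta=\delta^{-5},\qquad D=L\Delta. \]
Given an interval $I$ of consecutive left copies and a \emph{quota} in $\{0,\dots,\Delta\}$ for each right copy, the \emph{quota rule} selects edges as follows. Each $a\in I$ in turn is joined to its first $B$ neighbours in $G^*$ that have positive quota (or to all of them, if there are fewer), and their quotas are decreased by one. Apart from the quotas, the rule needs only the data items of the online vertices with copies in $I$.

\begin{lemma}\label{lem:sparse}
In either scheme, every $n\times n$ graph $G$ has a spanning subgraph $H=H(G)$ of $G^*$ such that:
\begin{enumerate}
\item[(a)] $H$ has maximum degree at most $\Delta$, and so $\bar H$ has maximum degree at most $D$;
\item[(b)] $F_H(x)\le F_{G^*}(x)$ for every seed $x$;
\item[(c)] $\E F_H\ge\E F_{G^*}-6\delta Ln$;
\item[(d)] for every interval $I$ of left copies, the edges of $H$ at $I$ are produced by the quota rule from some choice of quotas.
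\end{enumerate}
\end{lemma}

The construction of $H$ uses all of $G$. The algorithms will run on $G^*$, and (b) is what lets us analyse them through $H$ even when their seeds are far from random.

\begin{proof}
\emph{Step 1: retiring copies that are rarely free.} Let $a_1,a_2,\dots$ be the left copies in order. We define a spanning subgraph $\Gamma$ of $G^*$ inductively. For a right copy $b$, let $\pi_t(b)$ be the probability that $b$ is present and still free after the greedy run on $\Gamma[x]$ has passed $a_1,\dots,a_t$. An edge $a_tb$ of $G^*$ is kept in $\Gamma$ if and only if $\pi_{t-1}(b)\ge2\delta$. Once $\pi_t(b)<2\delta$ we call $b$ \emph{retired}, and $\pi_t(b)$ does not change afterwards.

Initially $\pi_0(b)=1/L\ge2\delta$. Condition on the offline values and on which of $a_1,\dots,a_{t-1}$ are present. Then $a_t=(u,i)$ is present with probability at most $\frac12$, because either a copy of $u$ has already appeared, or $x_u$ is uniform on a set containing both $0$ and $i$. Hence $\pi_t(b)\ge\pi_{t-1}(b)/2$. Let $M=\Gr(\Gamma[x])$, and let $Y_b$ indicate that $b$ is present and unmatched in $M$. It follows that $\E Y_b\ge\delta$ for every $b$, and that $\E Y_b<2\delta$ if $b$ is ever retired.

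Delete from $G^*[x]$ the retired copies with $Y_b=1$. In the remaining graph $M$ has no blocking edge: if $ab$ is not in $\Gamma$, then $b$ was retired before the turn of $a$, so it is matched to a copy preceding $a$. By Lemma~\ref{lem:greedy}(a),
\begin{equation}\label{eq:retire}
\E|M|\ge\E F_{G^*}-2\delta Ln.
\end{equation}

\emph{Step 2: a long list usually contains a free copy.} Define the influence on $b$ by
\[ J(b)=\sum_{z\in U\cup V}\Pr[Y_b(x)\ne Y_b(x^z)]. \]
Resampling a coordinate removes at most one copy and inserts at most one. By Lemma~\ref{lem:greedy}(a) it changes at most two of the $Y_b$. Thus $\sum_bJ(b)\le4n$. Call $b$ \emph{volatile} if $J(b)>1/\delta$. There are at most $4\delta n$ volatile copies.

Let $S$ be a set of $B$ non-volatile right copies, and put $Y_S=\sum_{b\in S}Y_b$. Since $|Y_S(x)-Y_S(x^z)|\le2$, the Efron--Stein inequality gives
\[ \mathrm{Var}\,Y_S\le\sum_z\E|Y_S(x)-Y_S(x^z)|\le\sum_{b\in S}J(b)\le B/\delta. \]
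By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Pr[Y_S=0]\le\frac{B/\delta}{(\delta B)^2}=\delta.
\end{equation}

\emph{Step 3: the lists.} We build $H$ by going through the left copies again. A right copy is \emph{active} at the turn of $a_t$ if $\pi_{t-1}(b)\ge2\delta$, it is not volatile, and it has fewer than $\Delta$ edges in $H$ so far. A copy that is inactive never becomes active again. The \emph{list} of $a_t$ consists of its first $B$ active neighbours in $G^*$, or all of them if there are fewer. We join $a_t$ to its list. Then $H\subseteq\Gamma$, and (a) holds.

For (b), we show that $\Gr(H[x])$ is internally stable in $G^*[x]$. No edge of $H$ blocks it, so let $ab$ be an edge of $G^*$ outside $H$ with both ends matched. If $b$ was inactive at the turn of $a$, then the mate of $b$ precedes $a$. If it was active, then the entire list of $a$ precedes $b$. In neither case does $ab$ block.

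For (c), let $W$ consist of the volatile copies and the right copies of degree $\Delta$ in $H$. Then $|W|\le4\delta n+BLn/\Delta=4\delta n+\delta Ln$. Suppose that $ab\in M\setminus H$ and $b\notin W$. Since $ab\in\Gamma$, the copy $b$ was active at the turn of $a$. So the list $S$ of $a$ has $B$ members, all preceding $b$. None of them was present and free when $a$ chose $b$, and therefore $Y_S=0$. By (\ref{eq:cheb}),
\[ \E|M\setminus H|\le|W|+\delta Ln\le4\delta Ln. \]
The matching $M\cap H$ is internally stable in $H[x]$, so $F_H(x)\ge|M\cap H|$. Together with (\ref{eq:retire}) this proves (c).

For (d), let the quota of $b$ be its number of $H$-neighbours in $I$. Suppose that the rule has reproduced $H$ on the part of $I$ before $a$. A copy with positive remaining quota is listed by $a$ or by a later left copy, so it is active at the turn of $a$. Also, each member of the list of $a$ has positive remaining quota. Hence the rule selects exactly the list of $a$.
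\end{proof}

\subsection{A local certificate}

The next lemma is needed only for Theorem~\ref{thm:const}.

\begin{lemma}\label{lem:local}
There is an integer $R=R(L,\delta)$ with the following property. For every $G$, with $H=H(G)$, there are functions $\chi_u(x)\in\{0,1\}$ for $u\in U$ such that $\chi_u$ depends only on the values of vertices within distance $R$ of $u$ in $\bar H$, and
\[ \sum_u\chi_u(x)\le F_H(x)\ \text{ for every }x,\qquad \E\sum_u\chi_u\ge\E F_H-\delta n. \]
\end{lemma}

\begin{proof}
For $w\in U\cup V$, let $P_w(x)$ be the path, possibly empty, by which $\Gr(H[x])$ changes when $x_w$ is set to $0$. We first bound its number of edges $|P_w|$.

Condition on $x_w\ne0$ and on the offline values. Reveal the presence of the left copies in order, following the runs with and without $w$ side by side. Start at the beginning if $w$ is offline, and just after the turn of its present copy if $w$ is online. From then on, the two sets of free right copies differ in at most one copy $b$. The runs make different choices only when a present left copy takes $b$. This adds at most two edges to the path, and either replaces $b$ by another copy or makes the two sets equal.

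Whenever a new $b$ arises, with conditional probability at least $L^{-\Delta}$ none of its later $H$-neighbours is present. This is because they belong to at most $\Delta$ online vertices, and those of these vertices that have not yet appeared have value $0$ independently, each with conditional probability at least $1/L$. Consequently $\Pr[|P_w|>2j+1]\le(1-L^{-\Delta})^j$ for all $j\ge0$. So there is an $r\ge1$, depending only on $L$ and $\delta$, such that
\[ \E\bigl[\,|P_w|\cdot\mathbf 1\{|P_w|>r\}\bigr]\le\eta:=\frac{\delta}{4(D^2+1)}\qquad\text{for all }w. \]

Let $m_u(x)\in V\cup\{\bot\}$ be the offline vertex matched to $u$ in $\Gr(H[x])$, or $\bot$ if there is none. Suppose that $u$ is at distance more than $r$ from $w$ in $\bar H$ and that $m_u(x)\ne m_u(x^w)$. Then a copy of $u$ lies on $P_w(x)$ or on $P_w(x^w)$, and that path has more than $r$ edges. Summing over the $2n$ choices of $w$,
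\[ \sum_u\ \sum_{w:\,\mathrm{dist}(u,w)>r}\Pr[m_u(x)\ne m_u(x^w)]\le4\eta n. \]
For a given $u$, resample the coordinates at distance more than $r$ one at a time. The probability that $m_u$ ends up changed is at most the inner sum. By averaging, we can fix the resampled values so that this remains true. This yields functions $\hat m_u$, each obtained from $m_u$ by fixing the coordinates at distance more than $r$ from $u$, with $\sum_u\Pr[\hat m_u\ne m_u]\le4\eta n$.

If $\hat m_u(x)=v\in V$, then the present copies of $u$ and $v$ exist and are adjacent in $H$, since $r\ge1$. Call this edge the \emph{proposal} of $u$. Set $\chi_u(x)=1$ if $u$ has a proposal $e$ and, for the proposal $e'$ of every other online vertex, $\{e,e'\}$ is an internally stable matching in $H[x]$. Only online vertices at distance $2$ from $u$ can violate this condition, so we may take $R=r+2$.

The proposals with $\chi_u=1$ form an internally stable matching, which gives the first inequality. If $u$ is matched in $\Gr(H[x])$, and $\hat m_{u'}=m_{u'}$ for all online $u'$ within distance $2$ of $u$, then $\chi_u=1$. So the expected loss is at most $(D^2+1)\cdot4\eta n=\delta n$.
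\end{proof}

\section{Priority width results}
\label{sec:width}

We begin with the rule for choosing seeds. We then use it for two algorithms, and finally for a constant number of algorithms.

\subsection{Choosing seeds with a tournament}

Suppose that each of two players sees a set of bad seeds, and must name a seed outside the set seen by the other player. If bad sets have probability $p$, a union bound gives a seed avoiding fewer than $1/p$ possible sets. If only one of the players has to succeed, then $2^{\Omega(\log^2(1/p))}$ possible sets can be handled.

\begin{lemma}\label{lem:tournament}
Let $m\ge6$ be an integer. Let $\mathcal E$ be a family of fewer than $2^{m^2}$ events in a finite probability space $\Omega$, each of probability at most $8^{-m}$. There is a map $\sigma:\mathcal E\to\Omega$ such that for all $X,X'\in\mathcal E$, not necessarily distinct,
\[ \sigma(X)\notin X'\quad\text{or}\quad\sigma(X')\notin X. \]
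\end{lemma}

\begin{proof}
Let $Q=4^m$ and draw $\omega_1,\dots,\omega_Q$ independently from $\Omega$. For $X\in\mathcal E$, the set $I_X=\{i:\omega_i\in X\}$ has at least $m$ elements with probability at most $(Q8^{-m})^m=2^{-m^2}$. So we can fix the points so that $|I_X|<m$ for all $X\in\mathcal E$.

There is a tournament on $\{1,\dots,Q\}$ in which, for every set of at most $m$ vertices, some vertex outside the set beats all its members \cite{Erdos}. Indeed, a random tournament fails with probability at most
\[ Q^m(1-2^{-m})^{Q-m}\le\exp(m^2\ln4-2^m+1)<1. \]
Let $i(X)$ be a vertex that beats all of $I_X$, and put $\sigma(X)=\omega_{i(X)}$. If $\sigma(X)\in X'$, then $i(X')$ beats $i(X)$. If $\sigma(X')\in X$, then $i(X)$ beats $i(X')$. These cannot both hold.
\end{proof}

There are too many graphs to apply Lemma~\ref{lem:tournament} directly to their sets of bad seeds, but there are few enough certificates.

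\begin{lemma}\label{lem:pair}
Fix a scheme and $\epsilon>0$. There are $L$ and $n_0$ such that for $n\ge n_0$ one can assign a seed $x(G)$ to each $n\times n$ graph $G$ so that any two such graphs $G_1,G_2$ satisfy
\[ F_{G_1^*}(x(G_2))\ge\rho\,\OPT(G_1)-\epsilon n\quad\text{or}\quad F_{G_2^*}(x(G_1))\ge\rho\,\OPT(G_2)-\epsilon n. \]
\end{lemma}

\begin{proof}
Choose $L$ with $2\ln(L+1)/L\le\epsilon/3$, and then $\delta$ with $6\delta L\le\epsilon/3$. For $H=H(G)$ let
\[ X_H=\{x:F_H(x)<\E F_H-\epsilon n/3\}. \]
By Lemmas~\ref{lem:ratio} and~\ref{lem:sparse}, each $x\notin X_H$ satisfies $F_{G^*}(x)\ge\rho\,\OPT(G)-\epsilon n$. McDiarmid's inequality gives $\Pr[X_H]\le e^{-\epsilon^2n/9}\le8^{-m}$ for $m=\lfloor\epsilon^2n/20\rfloor$. There are at most $(Ln)^{\Delta Ln}$ possible graphs $H$, which is less than $2^{m^2}$ for large $n$. Apply Lemma~\ref{lem:tournament} and set $x(G)=\sigma(X_{H(G)})$.
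\end{proof}

\subsection{Two adaptive priority algorithms}

\begin{theorem}\label{thm:two}
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ and all sufficiently large $n$, there is a max-of-$2$ adaptive priority algorithm with mean size at least $\frac{19}{36}\OPT(G)-\epsilon n$ on every $n\times n$ graph $G$.
\item[(b)] There is a max-of-$2$ adaptive priority algorithm with mean size at least $0.522\,\OPT(G)-O(1)$ on every bipartite graph $G$. It does not need to know the number or the names of the online vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
The algorithms $\A_1$ and $\A_2$ build matchings $M_1$ and $M_2$; see Algorithm~\ref{alg:two}. Lines 1--3 form a \emph{common stage}, in which both algorithms receive the same items and each keeps track of both matchings. In this stage all choices among items and among neighbours are made by smallest name. Its purpose is to leave two residual problems with no online vertex in common, so that each algorithm can read the other's problem at no cost.

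\begin{algorithm}[ht]
\caption{Algorithm $\A_i$, for $i\in\{1,2\}$}\label{alg:two}
\begin{algorithmic}[1]
\State While some unprocessed item has two neighbours that are free in both matchings, match it to one of them in $M_1$ and to the other in $M_2$.
\State While some unprocessed item has a neighbour that is free in both matchings, match it to that neighbour in both.
\State While some unprocessed item has a neighbour free in $M_1$ and a neighbour free in $M_2$, match it in each matching to such a neighbour.
\Statex For $j=1,2$, let $G_j$ consist of the edges between the items that are now unprocessed and the offline vertices that are now free in $M_j$.
\State Read and reject all items that have an edge in $G_{3-i}$. Set $x=x(G_{3-i})$.
\State Simulate rounded Ranking on $G_i$ with seed $x$, taking the remaining items in the order of the scheme. Match each item to its simulated mate if that vertex exists and is free, and otherwise to any free neighbour, if there is one.
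\end{algorithmic}
\end{algorithm}

For (a), we use the sorted scheme and the seeds of Lemma~\ref{lem:pair}, regarding $G_1$ and $G_2$ as $n\times n$ graphs. After line 3, no online vertex has edges in both $G_1$ and $G_2$. So in line 4 the algorithm $\A_i$ learns all of $G_{3-i}$ and loses no edge of $G_i$. The edges added in line 5 form a maximal matching of $G_i$, and they cover every offline vertex that is matched in the simulation.

Write $\mu=\OPT(G)$ and $\mu_i=\OPT(G_i)$. By maximality, line 5 adds at least $\mu_i/2$ edges for both values of $i$. By Lemma~\ref{lem:pair}, it adds at least $\rho\mu_i-\epsilon n$ edges for at least one value of $i$.

Let $s_1,s_2,s_3$ be the numbers of items handled in lines 1, 2, 3, and let $s=s_1+s_2+s_3$. At the end of the common stage each matching has $s$ edges. Exactly $2s_1+s_2$ offline vertices are used by at least one of them, and exactly $s_2+2s_3$ are used by both. We have three inequalities:
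\begin{equation}\label{eq:three}
\mu\le3s_1+s_2,\qquad \mu_i\ge\mu-2s,\qquad \mu_1+\mu_2\ge\mu-s-(s_2+2s_3).
\end{equation}
The first holds because the used offline vertices and the items of line 1 form a vertex cover of $G$. Indeed, an item of line 2 takes its only neighbour that is free in both matchings, and later items have no such neighbour. The second holds because $G_i$ is obtained from $G$ by removing the edges at $2s$ vertices. The third holds because an edge of a maximum matching lies in $G_1$ or $G_2$ unless its online end has been processed or its offline end is used by both matchings.

For $\frac12\le\rho\le\frac34$, the final matchings therefore satisfy
\begin{align*}
|M_1|+|M_2|+\epsilon n
&\ge 2s+\tfrac12(\mu_1+\mu_2)+(\rho-\tfrac12)\min(\mu_1,\mu_2)\\
&\ge \rho\mu+(\tfrac52-2\rho)s_1+(2-2\rho)s_2+(\tfrac32-2\rho)s_3\\
&\ge \rho\mu+(\tfrac56-\tfrac23\rho)(3s_1+s_2)\\
&\ge (\tfrac56+\tfrac13\rho)\mu.
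\end{align*}
The mean size is at least $(\frac5{12}+\frac\rho6)\mu-\epsilon n/2$. Taking $\rho=\frac23$ proves (a).

For (b), the common stage is unchanged. Let $n'=s_1-s_3$, so that $n'\le\mu$. All edges of $G_i$ end in the $n'$ offline vertices that are used by $M_{3-i}$ alone. Scan the non-isolated online vertices of $G_i$ by name, and keep a vertex if it can be matched in $G_i$ simultaneously with all those kept before. This is the greedy construction of a basis of a transversal matroid, so exactly $\mu_i\le n'$ vertices are kept. Rename the kept vertices and the $n'$ offline vertices in order, and pad the online side with isolated vertices. This gives an $n'\times n'$ graph $G_i'$ with $\OPT(G'_i)=\mu_i$.

We now use the unsorted scheme and Lemma~\ref{lem:pair} for size $n'$, with $\epsilon=10^{-5}$. In line 4, $\A_i$ computes $G'_{3-i}$ and sets $x=x(G'_{3-i})$. In line 5 it receives its items by name, so it can construct $G'_i$ and simulate rounded Ranking on it as they arrive. It still matches every item that has a free neighbour.

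If $n'\ge n_0$, the calculation above holds with $\epsilon n'\le\epsilon\mu$ in place of $\epsilon n$. If $n'<n_0$, both algorithms just match greedily in line 5, and the calculation holds with $n_0$ in place of $\epsilon n$, because $\mu_i<n_0$. For $\rho=1-\frac1e$ we have $\frac5{12}+\frac\rho6=\frac7{12}-\frac1{6e}>0.52202$, and (b) follows.
\end{proof}

\subsection{A constant number of priority algorithms}

\begin{theorem}\label{thm:const}
For every $\epsilon>0$ there is a power of two $k$ such that, for all sufficiently large $n$, there are
\begin{enumerate}
\item[(a)] a max-of-$k$ fixed priority algorithm with mean size at least $(1-\frac1e)\OPT(G)-\epsilon n$, and
\item[(b)] a max-of-$k$ adaptive priority algorithm with mean size at least $\frac23\OPT(G)-\epsilon n$,
\end{enumerate}
on every $n\times n$ graph $G$. In (b), each of the $k$ algorithms changes its ordering only once.
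\end{theorem}

Each algorithm will give up a small sample of the items and use it to colour all the vertices with a constant number of colours. Vertices of the same colour will receive the same value. This does no harm to a local event $\chi_u$ if the vertices on which it depends have distinct colours. The sample is too small to reveal whether the colouring is good. However, a bad colouring would be recognized as bad from most \emph{other} samples, and Lemma~\ref{lem:tournament} prevents two samples from each recognizing the other's colouring as bad.

For a constant $K$ and $n\ge K$, divide $U$ into $K$ \emph{blocks} of consecutive names, each of size at most $2n/K$. A \emph{sample} $T$ is a set of blocks. A random sample includes each block independently with probability $\delta$. Let $R$ be as in Lemma~\ref{lem:local}. A colouring of $U\cup V$ is \emph{good} for $G$ if there are fewer than $\delta n$ online vertices whose ball of radius $R$ in the projection of $H(G)$ contains two vertices of the same colour.

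\begin{lemma}\label{lem:colour}
Fix a scheme, $L$ and $\delta$. There are constants $K$ and $C$ such that, for all sufficiently large $n$, there is a rule which produces a colouring $c_T:U\cup V\to\{1,\dots,C\}$ from $T$ and the data items in the blocks of $T$, with the following property. For every $n\times n$ graph $G$, the colouring $c_T$ is good for $G$ with probability at least $1-\delta$ over a random sample $T$.
\end{lemma}

\begin{proof}
Put $\gamma=\delta/(D+1)^{2R}$ and $\zeta=\gamma\delta^{R+1}/2$. Choose $K$ so that $\lambda:=\exp(-\zeta^2K/2)\le\delta/2$. A \emph{clash} of a colouring is a path with between $1$ and $2R$ edges whose two ends have the same colour.

\emph{The rule.} In either scheme, the left copies of a block form at most $L$ intervals. Choose quotas separately for each such interval of each block of $T$, apply the quota rule, and take the union of the selected edges. Call the result a \emph{candidate} if its maximum degree is at most $\Delta$. The set of candidates is determined by $T$ and the items in its blocks, and it has at most $(\Delta+1)^{KL^2n}$ members. By Lemma~\ref{lem:sparse}(a) and (d), the part of $H(G)$ incident with the blocks of $T$ is a candidate.

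Let $X_T$ be the set of colourings for which the projection of some candidate contains at least $\zeta n$ vertex-disjoint clashes. A graph with $2n$ vertices and maximum degree at most $D$ has at most $(D+1)^{4Rn}$ families of disjoint paths with between $1$ and $2R$ edges: it suffices to specify, for each vertex, the path starting there, if any. Under a uniformly random colouring, a given family of $j$ disjoint paths consists of clashes with probability $C^{-j}$. Hence
\[ \Pr[X_T]\le(\Delta+1)^{KL^2n}\,(D+1)^{4Rn}\,C^{-\zeta n}\le8^{-2n} \]
for a sufficiently large constant $C$. As $T$ and $G$ vary there are at most $2^{K+n^2}$ events $X_T$, which is less than $2^{(2n)^2}$ for large $n$. Apply Lemma~\ref{lem:tournament} to this family with $m=2n$, and set $c_T=\sigma(X_T)$.

\emph{Other samples recognize a bad colouring.} Fix $G$, let $H=H(G)$, and let $c$ be a colouring that is not good for $G$. A ball of radius $2R$ in $\bar H$ has at most $(D+1)^{2R}$ vertices. So among the online vertices whose ball of radius $R$ repeats a colour, we can choose at least $\gamma n$ at pairwise distance more than $2R$. Their balls are disjoint and each contains a clash. Fix one clash in each.

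For a random sample $T'$, let $Z$ be the number of these clashes whose online vertices all lie in blocks of $T'$. A clash has at most $R+1$ online vertices, so $\E Z\ge\gamma\delta^{R+1}n=2\zeta n$. The clashes are disjoint, so adding or removing one block changes $Z$ by at most $2n/K$. By McDiarmid's inequality, $\Pr[Z<\zeta n]\le\lambda$. The clashes counted by $Z$ all lie in the projection of a single candidate for $T'$, namely the part of $H$ incident with its blocks. Therefore
\begin{equation}\label{eq:detect}
\Pr_{T'}[c\notin X_{T'}]\le\lambda.
\end{equation}

\emph{Two independent samples.} Let $\tau$ be the probability that $c_T$ is not good for $G$, and let $T,T'$ be independent random samples. With probability $\tau^2$, neither $c_T$ nor $c_{T'}$ is good. By Lemma~\ref{lem:tournament}, we always have $c_T\notin X_{T'}$ or $c_{T'}\notin X_T$. By (\ref{eq:detect}), the probability that $c_T$ is not good and $c_T\notin X_{T'}$ is at most $\tau\lambda$. The same holds with $T$ and $T'$ exchanged. Thus $\tau^2\le2\tau\lambda$, and so $\tau\le2\lambda\le\delta$.
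\end{proof}

\begin{algorithm}[ht]
\caption{Algorithm $\A_{T,\xi}$, for a sample $T$ and a vector $\xi\in\{0,\dots,L-1\}^C$}\label{alg:const}
\begin{algorithmic}[1]
\State Read and reject the items in the blocks of $T$.
\State Compute $c_T$, and set $x_z=\xi_{c_T(z)}$ for every $z\in U\cup V$.
\State Run rounded Ranking with seed $x$ on the remaining items.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Use the unsorted scheme for (a) and the sorted scheme for (b). Choose a power of two $L\ge2$ with $2\ln(L+1)/L\le\epsilon/2$. Then choose a power of two $1/\delta\ge2L$ with $(6L+4)\delta\le\epsilon/2$. Take $K$ and $C$ from Lemma~\ref{lem:colour}, and consider Algorithm~\ref{alg:const}.

In the unsorted scheme this is a fixed priority algorithm: the blocks of $T$ come first, and the other items follow by name. In the sorted scheme it changes its ordering once, after line 2. A random sample $T$ and an independent uniform $\xi$ are generated by $b=K\log_2(1/\delta)+C\log_2L$ fair bits. We list one algorithm for each of the $k=2^b$ outcomes. (The list can be repeated to make $k$ the same in both parts.) The mean size is then the expected size of the matching of $\A_{T,\xi}$.

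Let $N_T$ be the number of items rejected in line 1, so that $\E N_T=\delta n$. By Lemmas~\ref{lem:greedy}(a), \ref{lem:sparse}(b) and~\ref{lem:local}, the matching of $\A_{T,\xi}$ has size at least
\[ F_{G^*}(x)-N_T\ \ge\ \sum_u\chi_u(x)-N_T. \]
The functions $\chi_u$ depend on $G$, but not on $T$ or $\xi$.

Suppose that $c_T$ is good for $G$. For all but at most $\delta n$ online vertices $u$, the ball of radius $R$ around $u$ has distinct colours. Over the choice of $\xi$, the values in such a ball are independent and uniform, so $\chi_u$ has the same expectation as under a uniformly random seed. By Lemmas~\ref{lem:local} and~\ref{lem:sparse}(c),
\[ \E_\xi\sum_u\chi_u(x)\ \ge\ \E F_{H(G)}-2\delta n\ \ge\ \E F_{G^*}-(6L+2)\delta n. \]
The colouring fails to be good with probability at most $\delta$, which costs at most $\delta n$, and the rejected items cost a further $\delta n$. So the mean size is at least
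\begin{equation}\label{eq:final}
\E F_{G^*}-(6L+4)\delta n.
\end{equation}
By Lemma~\ref{lem:ratio}, this is at least $\rho\,\OPT(G)-\epsilon n$.
\end{proof}

\section{Conclusion and open problems}
\label{sec:conclusion}

Ordering and small width each leave the $\frac12$ barrier for bipartite matching in place, but together they remove it. On large graphs with a perfect matching, the least number of adaptive priority algorithms that beat $\frac12$ by a constant is exactly two. When the names are known, a constant number exceed the ratio of every randomized online algorithm.

The best ratio at width two remains open, as does the question of whether two \emph{fixed} priority algorithms can beat $\frac12$. For constant width, the bound (\ref{eq:final}) compares our algorithm with rounded Ranking graph by graph, so any improvement of Lemma~\ref{lem:ratio} improves Theorem~\ref{thm:const}. We have not tried to recover the computer-aided constants of \cite{MY,PT}. Does constant width approach the best ratio of all randomized priority algorithms? We also do not know whether the term $\epsilon n$ in Theorem~\ref{thm:const} can be replaced by $\epsilon\,\OPT+O(1)$.

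Our seeds come from the probabilistic method, our orderings depend on the names of unseen vertices, and the constant $k$ in Theorem~\ref{thm:const} is very large. It would be interesting to find two simple and efficient priority algorithms that beat $\frac12$. In the other direction, an extension of the priority inapproximation of \cite{PB} to larger width will have to restrict the model, for instance by requiring a common ordering or by limiting the use of names.

\end{document}
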